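# Limits of Universal Online Learning with Gradient Variations: Hidden Direct Sums in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal learner of Yan et al. [2024] has logarithmic regret on smooth strongly convex losses, and essentially constant regret on a smooth convex loss that barely changes. We ask whether one learner can solve both problems at once when they occupy orthogonal subspaces. If the subspaces are known, the regret is $\mathcal O(\log V_T)$, where $V_T$ is the gradient variation. We show that not knowing them has a polynomial price for every randomized first-order learner on a ball, in dimension polynomial in the horizon. If the convex part has variation at most one, the regret is $\Omega(\sqrt{V_T})$, even with polynomially many queries to the current loss. This matches the bound that ignores curvature altogether. If the convex part never changes, a learner that queries only its own decision still suffers $\Omega(V_T^{1/3})$. For this second case we give an algorithm with regret $\mathcal O(V_T^{1/3})$, and show that one extra gradient per round restores $\mathcal O(\log V_T)$. These two upper bounds require known problem constants, a bounded unconstrained hindsight minimizer, and a ball whose radius exceeds an explicit constant.

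## 1 Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$ in each of $T$ rounds. It then pays $f_t(x_t)$ for a convex loss $f_t$ that it could not see beforehand. Its performance is measured by

$$\mathrm{Reg}_T\triangleq\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).\tag{1.1}$$

The worst-case rate is $\sqrt T$ for convex losses [Zinkevich, 2003] and $\log T$ for strongly convex ones [Hazan et al., 2007]. For smooth losses, Chiang et al. [2012] replace $T$ by the gradient variation

$$V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2.\tag{1.2}$$

**Adaptivity to Curvature and Variation.** Universal algorithms attain such rates without being told the curvature [van Erven and Koolen, 2016]. Following Zhang et al. [2022] and Yan et al. [2023], Yan et al. [2024] obtained $\mathcal O(\log V_T)$, $\mathcal O(d\log V_T)$ and $\mathcal O(\sqrt{V_T})$ for strongly convex, exp-concave and convex losses. They use one algorithm and one gradient per round, and treat $\log\log T$ as a constant. Later work removed the need to know $T$ [Zhao et al., 2025] and weakened the smoothness assumption [Yu and Zhao, 2026]. For worst-case rates, the ensemble can also be dropped [Yang et al., 2026]. On these three classes, neither universality nor one-gradient feedback affects the rate.

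**Adaptivity across Directions.** Each of these guarantees assigns one curvature type and one variation to the whole space. Suppose instead that

$$f_t(x)=h_t(Px)+r_t(Qx),\tag{1.3}$$

where $P$ and $Q=I-P$ are orthogonal projections. The $h_t$ are strongly convex and change freely, while the $r_t$ are merely convex and have a small variation $W_T$.

The same universal algorithm solves each summand. Running one copy per subspace gives regret $\mathcal O(\log V_T+\sqrt{W_T})$. Running a single copy on $f_t$ guarantees only $\mathcal O(\sqrt{V_T})$, because it pairs the curvature of one summand with the variation of the other. Can a better algorithm attain the first bound without knowing $P$? The question needs both kinds of adaptivity: without a variation bound, the convex summand alone could cost $\sqrt T$.

Table 1: Dimension-free regret on direct sums (1.3) with $V_T\le V$, for large $V$ and $T\gtrsim V$. Assumptions 1 and 2 hold with fixed, known constants, and $\mathcal X$ is a ball of fixed radius $R\ge R_0$ (Section 2.1).

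| Works | Subspace | # Gradient | $W_T=0$ | $W_T\le 1$ |
|---|---|---|---|---|
| Yan et al. [2024], two copies | known | 1 | $\mathcal O(\log V)$ | $\mathcal O(\log V)$ |
| Chiang et al. [2012]; Yan et al. [2024] | unknown | 1 | $\mathcal O(\sqrt V)$ | $\mathcal O(\sqrt V)$ |
| **This work** | unknown | 1 | $\Theta(V^{1/3})$ | $\Theta(\sqrt V)$ |
| **This work** | unknown | any $K\ge2$ | $\Theta(\log V)$ | $\Theta(\sqrt V)$ |

**Results.** The answer is no in high dimension, and Table 1 gives the price.

- When $W_T\le1$, no first-order learner improves on $\sqrt{V_T}$ (Theorem 1).
- When the convex summand is fixed, one-gradient learners still suffer $\Omega(V_T^{1/3})$ (Theorem 2). The bound persists for i.i.d. losses (Corollary 2).
- For a fixed convex summand, under the conditions of Table 1, the cube-root rate is attained (Theorem 3). A second gradient per round reduces it to $\mathcal O(\log V_T)$ (Theorem 4).

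The lower bounds use oblivious sequences. They apply to randomized learners that know every constant and also observe function values.

**Techniques.** The first construction makes each flat direction temporarily curved, exactly while the learner could profit from finding it. The second hides Nesterov's chain behind noise from the strongly convex summand. An exponentially weighted potential shows that each link of the chain costs constant regret, however slowly the learner explores. The algorithms add a weak momentum term to optimistic gradient descent. The momentum accelerates the fixed summand, and strong convexity absorbs it on the other.

**Organization.** Section 2 sets up the problem and a tool shared by both lower bounds. Section 3 gives the constructions and algorithms. Section 4 treats small-loss and stochastic bounds and compares with earlier work, and Section 5 concludes. Proofs appear in the appendices.

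## 2 Preliminaries

### 2.1 Notations, Assumptions, and Definitions

Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi_E$ is the projection onto a subspace $E$. The domain is $\mathcal X=R\mathbb B$, so it carries no information about $P$. In theorems and proofs, $\lesssim$ hides absolute constants only. The notation $\mathcal O(\cdot)$ may hide $\lambda,L,G,D,R$, and $\log V_T$ and $\sqrt{V_T}$ are read as at least one.

**Assumption 1** (Direct Sum). For some subspace $\mathcal S$, the losses have the form (1.3) with $P=\Pi_{\mathcal S}$. Each $h_t$ is $\lambda$-strongly convex and $L$-smooth on $\mathcal S$. Each $r_t$ is convex and $L$-smooth on $\mathcal S^\perp$.

**Assumption 2** (Boundedness). The sum $\sum_t f_t$ has a minimizer $x^\star$ over $\mathbb R^d$ such that $\|x^\star\|\le D\le R$ and $\|\nabla f_t(x^\star)\|\le G$ for all $t$.

Gradients on $\mathcal X$ are then bounded by $G+2LR$, so these sequences satisfy the assumptions of Yan et al. [2024]. We write

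$$\kappa\triangleq\frac L\lambda,\qquad R_0\triangleq30\Big(\sqrt\kappa D+\frac G\lambda\Big),\qquad W_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}\|Q(\nabla f_t(x)-\nabla f_{t-1}(x))\|^2 .$$

**Definition 1.** In round $t$, a *$K$-query learner* commits to $x_t\in\mathcal X$ and observes $f_t(x_t)$ and $\nabla f_t(x_t)$. It may then query the value and gradient of $f_t$ at $K-1$ further points of $\mathcal X$, chosen adaptively. It may be randomized, and it is not told $\mathcal S$.

Let $\mathcal D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Every convex $L$-smooth function on a Euclidean space satisfies [Nesterov, 2018, Theorem 2.1.5]

$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\,\mathcal D_f(y,x).\tag{2.1}$$

### 2.2 A General Framework for the Lower Bounds

Both hard instances have the form

$$f_t(x)=\phi_t(O^\top x),\qquad\phi_t(y)=\tfrac12\|y\|^2+\psi_t(\Pi_Ey).\tag{2.2}$$

Here $E$ is a fixed subspace, the $\psi_t$ are fixed continuously differentiable functions, and $O$ is a Haar-distributed orthogonal matrix.

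List all queries in order as $x^1,\dots,x^{KT}$, and set $y^i=O^\top x^i$. If query $i$ is made in round $t$, its *observation* is $o^i=\nabla\phi_t(y^i)-y^i\in E$. We write $y_t=O^\top x_t$ for the decision of round $t$.

**Lemma 1.** *Let $R\ge1$, $\delta\in(0,1)$, and $d\ge2KT+4R^2KT\dim(E)/\delta^3$. For any $K$-query learner, with probability at least $1-\delta$,*

$$\operatorname{dist}\big(\Pi_Ey^i,\ \operatorname{span}\{o^1,\dots,o^{i-1}\}\big)\le\delta\quad\text{for every }i.\tag{2.3}$$

To make errors of size $\delta$ invisible, we use

$$\chi(a)=\tfrac12(|a|-\delta)_+^2,\qquad\bar\chi(a)=\tfrac12a^2-\chi(a).$$

Both functions are convex, nonnegative, and zero at the origin. Moreover $|\chi'(a)|=(|a|-\delta)_+$, and the Huber function $\bar\chi$ is $\delta$-Lipschitz. Combining a random rotation with such a dead zone is a standard device in oracle complexity [Woodworth and Srebro, 2016; Carmon et al., 2020].

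## 3 Our Approach

### 3.1 Lower Bound for a Slowly Varying Convex Summand

Take orthonormal vectors $e_{j,i}$ for $j\in[m]$ and $i\in[n]$. The flat subspace $\mathcal S^\perp$ is spanned by $u_j=n^{-1/2}\sum_ie_{j,i}$, $j\in[m]$.

The first $3mn$ rounds form $m$ blocks, each with three phases of $n$ rounds. In the $i$-th round of a phase of block $j$, set

$$(\omega_{t,j},a_t)=\begin{cases}(i/n,\ 0)&\text{in phase 1},\\(1,\ e_{j,i})&\text{in phase 2},\\(1-i/n,\ 0)&\text{in phase 3}.\end{cases}$$

All other $\omega_{t,j}$ and $a_t$ are zero. The losses are

$$\phi_t(y)=\tfrac12\|y\|^2-\langle a_t,y\rangle-\sum_{j=1}^m(1-\omega_{t,j})\,\chi(\langle u_j,y\rangle).\tag{3.1}$$

Before phase 2, the direction $u_j$ is orthogonal to every observation. During phase 2, it has the same curvature as $\mathcal S$, so extra queries cannot single it out. The learner sees a new orthogonal vector in each such round and gains nothing. The comparator gains a constant per block, while each block adds only $\mathcal O(1/n)$ to $W_T$.

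**Theorem 1.** *Let $\lambda=L=1$, $G=D=2$, $R\ge2$ and $K\ge1$. Let $0<W\le1$ and $36R^2/W\le V\le T$. There is a dimension $d\lesssim KR^5T^5$ in which every $K$-query learner has*

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{\sqrt{VW}}{96R}$$

*on some fixed sequence that satisfies Assumptions 1 and 2, $V_T\le V$, and $W_T\le W$.*

Other values of the constants follow by rescaling. With $V=T$ and $W=1$, hiding the subspace raises the regret from $\mathcal O(\log T)$ to $\Omega(\sqrt T)$, the rate for arbitrary convex losses.

### 3.2 Lower Bound for a Fixed Convex Summand

Construction (3.1) needs the convex summand to move. We now keep it fixed. Identify $\mathcal S^\perp$ with $\mathbb R^k$, where $k=2l-1$. Set $q_0=q_{k+1}=0$, $\ell_j(q)=(q_j+q_{j+1})/2$ and $b=l^{-1/2}$. Define

$$r(q)=\tfrac12\|q\|^2-\sum_{j=0}^k\chi(\ell_j(q))-\tfrac b4q_1,\qquad\phi_t(y)=\tfrac12\|Py\|^2+\langle\xi_t,y\rangle+r(Qy).\tag{3.2}$$

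Here $\xi_t=\sigma\epsilon_te_t$ for $t\le n$, with orthonormal $e_t\in\mathcal S$ and independent uniform signs $\epsilon_t$. For $t>n$, set $\xi_t=0$.

When $\delta=0$, $r$ is Nesterov's chain function. Its error is of order $l^{-2}$ until the learner reaches coordinate $l$. Each observation carries information about the chain together with a new noise vector. A decision built from observations therefore has a component in $\mathcal S$, and the learner pays for its squared norm.

We show that reaching coordinate $l$ costs $\Omega(\sigma^2l)$ in this way. Not reaching it costs $\Omega(n/l^2)$. Balancing the two gives a cube root.

**Theorem 2.** *Fix $L\ge\lambda>0$, $G>0$ and $R\ge D>0$. For every sufficiently large $V$ and every $T\ge V/G^2$, there is a dimension $d=\mathcal O(T^5)$ in which every one-query learner has*

$$\mathbb E[\mathrm{Reg}_T]\gtrsim\Big(\frac{G^2D^2V}{\lambda}\Big)^{1/3}$$

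*on some fixed sequence that satisfies Assumptions 1 and 2, $V_T\le V$, and $W_T=0$.*

**Remark 1.** The bound equals $(G^2/\lambda)^{1/3}(D\sqrt V)^{2/3}$. It is a weighted geometric mean of the strongly convex and convex regret scales. ◁

### 3.3 A Matching One-Gradient Algorithm

Let $\mu=\lambda/44$. We call positive step sizes *admissible* if

$$\eta_1\le\frac1{48L},\qquad0\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac\mu2\quad\text{for all }t.$$

**Algorithm 1** Optimistic Gradient Descent with Weak Momentum

Initialize $s_0=2$ and $y_1=z_1=g_0=0$. In round $t$:

1. Choose $\eta_t$. Set $s_t=s_{t-1}+\mu\eta_t$ and $\theta_t=2\mu\eta_t/s_t$.
2. Set $\hat y_t=(1-\theta_t)y_t+\theta_tz_t$.
3. Play $x_t=\hat y_t-\eta_tg_{t-1}$ and observe $g_t=\nabla f_t(x_t)$.
4. Update $y_{t+1}=\hat y_t-\eta_tg_t$ and $z_{t+1}=z_t-s_t\eta_tg_t$.
5. Record $v_t=\min\{\|g_t-g_{t-1}\|^2/G^2,\,1\}$.

The scheme combines three-sequence acceleration, as in Lan [2012], with the optimistic step of Chiang et al. [2012]. Its coefficients are scalars, so it acts separately on $\mathcal S$ and $\mathcal S^\perp$ without knowing them.

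On $\mathcal S^\perp$, the error in round $t$ is $\mathcal O(s_t^{-2})$. On $\mathcal S$, the regret is $\mathcal O(1+\sum_t\eta_tv_t)$. We balance these costs by choosing

$$\frac1{\eta_t}=48L+\frac\mu2\,\varphi\Big(\sum_{i<t}v_i\Big),\qquad\varphi(u)=\min\{u,\,cu^{2/3}\},\qquad c=\Big(\frac{G^2}{\lambda LD^2}\Big)^{1/3}.\tag{3.3}$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with known $\lambda,L,G,D$, and that $W_T=0$ and $R\ge R_0$. In every dimension, Algorithm 1 with (3.3) plays in $\mathcal X$ and has*

$$\mathrm{Reg}_T\lesssim\Big(\frac{\kappa G^2D^2V_T}\lambda\Big)^{1/3}+\frac{G^2}\lambda\log\Big(1+\frac{V_T}{G^2}\Big)+\kappa\Big(LD^2+\frac{G^2}\lambda\Big).$$

The leading term matches Theorem 2 up to a factor of order $\kappa^{1/3}$.

### 3.4 Logarithmic Regret with a Second Gradient

Theorem 2 relies on the learner paying for the points it queries. A second query makes exploration free. Let $\Gamma=48L/\mu$, and maintain two runs of Algorithm 1.

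- The *auxiliary run* uses the second query and the constant step size $1/(48L)$.
- The *played run* works in epochs. At the start of an epoch, it copies the auxiliary state $(y_t,z_t,s_{t-1},g_{t-1})$. It then uses $1/\eta_t=48L+\frac\mu2\sum_iv_i$, summing over its own earlier rounds of that epoch. The epoch ends once its values $s_t^{-2}$ sum to at least $\Gamma$.

**Theorem 4.** *Under the conditions of Theorem 3, this two-query learner stays in $\mathcal X$ and has $\mathrm{Reg}_T\le C\log(2+V_T)$, where $C$ depends only on $\lambda,L,G,D$.*

**Remark 2.** The logarithm is needed already when $\mathcal S=\mathbb R^d$. Hazan and Kale [2014] force expected regret $\Omega(\log n)$ in $n$ rounds of one-dimensional squared losses. Take $n$ of order $V$, then repeat a quadratic centered at the hindsight minimizer of those rounds. ◁

## 4 Implication, Application, and Discussion

### 4.1 Implication to Small-Loss Regret

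For nonnegative smooth convex losses, Yan et al. [2024, Theorem 2] also obtain $\mathcal O(\sqrt{F_T})$, where $F_T$ is the best cumulative loss. With a known subspace, a convex summand of small loss therefore leaves the total regret at $\mathcal O(\log T)$. This also fails when the subspace is hidden.

**Corollary 1.** *Let $\lambda=L=1$, $G=D=2$ and $R\ge2$. In dimension polynomial in $K,R,T$, every $K$-query learner has $\mathbb E[\mathrm{Reg}_T]\ge\lfloor\sqrt T\rfloor/4$ on some sequence that satisfies Assumptions 1 and 2, with $r_t\ge0$ and $\sum_tr_t(Qx^\star)\le1$.*

### 4.2 Application to the Stochastically Extended Adversarial Model

In the model of Sachs et al. [2022], losses are sampled from distributions chosen by an adversary. The cube-root bound holds even when the distribution never changes.

**Corollary 2.** *Fix $\lambda=L=1$, $G=D=2$ and $R\ge2$, and let $T$ be sufficiently large. In dimension polynomial in $T$, every one-query learner has*

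$$\mathbb E\sum_{t=1}^T\big(F(x_t)-\min F\big)\gtrsim T^{1/3}$$

*for some i.i.d. losses $f_t=F+\langle\xi_t,\cdot\rangle$. The $\xi_t$ are mean-zero unit vectors in $\mathcal S$, and every realization satisfies Assumptions 1 and 2 with $W_T=0$.*

For $R\ge R_0$, Theorems 3 and 4 give $\mathcal O(T^{1/3})$ and $\mathcal O(\log T)$ on these instances.

### 4.3 Discussion on Comparison with Earlier Work

The $\Omega(\sqrt{V_T})$ bound of Yang et al. [2014] concerns general convex losses and involves no hidden structure. Our instances become easy once a subspace is revealed. Carmon and Hinder [2024] prove a price of adaptivity for unknown scales rather than unknown directions. Coordinate-wise MetaGrad [van Erven et al., 2021] adapts along a given basis, while its full-matrix version has dimension-dependent bounds.

Several ingredients have precedents.

- Giving each time block its own coordinate in (3.1) resembles the dynamic-to-static reduction of Jacobsen and Orabona [2024].
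- Arjevani et al. [2023] use noise to slow progress along a chain, and Simchowitz et al. [2018] bound the growth of overlap with a planted direction. Both count queries. Our potential grows with the regret paid, so it also constrains arbitrarily many cheap queries.
- Shamir [2013] separates regret from optimization error under noisy function-value feedback.
- Dieuleveut et al. [2017] show that averaged accelerated methods tolerate Hessian-aligned noise in least squares. They bound the error of the final output, whereas regret also charges for the queried points.

## 5 Conclusion

Universal gradient-variation guarantees do not extend, in dimension-free form, to direct sums over an unknown subspace. With first-order feedback, a convex summand of unit variation removes all benefit of strong convexity. Under the conditions of Table 1, a fixed convex summand gives minimax regret $\Theta(V_T^{1/3})$ with one gradient and $\Theta(\log V_T)$ with two.

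Three questions remain open. We do not determine the exact rate for $0<W_T\ll1$. We have not optimized the dimension in the lower bounds. Finally, Theorems 3 and 4 avoid projections, which would couple the two summands, so they do not cover small or general domains.

## A Proof for Section 2

*Proof of Lemma 1.* Fix the learner's random seed. Let $\mathcal F_i$ be generated by $x^j$, $y^j$ and the returned gradients $O(y^j+o^j)$ for $j<i$. It determines all earlier feedback, including function values, and hence determines $x^i$. Put $M_i=\operatorname{span}\{y^j,o^j:j<i\}$.

The information in $\mathcal F_i$ is a sequence of products $O^\top v$ or $Ov$, where each $v$ is determined by the earlier products. Apply the invariance of Haar measure once per product. Given $\mathcal F_i$, the matrix $O$ is then known on $M_i$, and it is a uniformly random isometry from $M_i^\perp$ to $(OM_i)^\perp$.

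Hence the component of $y^i$ orthogonal to $M_i$ is either zero, in which case we set $w^i=0$, or has a direction $w^i$ that is uniform on the unit sphere of $M_i^\perp$. The nonzero $w^i$ are orthonormal. Since $\dim M_i\le2KT$, the quantity $\tau^2=\sum_i\|\Pi_Ew^i\|^2$ satisfies

$$\mathbb E[\tau^2]\le\frac{KT\dim E}{d-2KT}\le\frac{\delta^3}{4R^2}.$$

By Markov's inequality, $\tau\le\delta/(2R)\le1/2$ with probability at least $1-\delta$. Assume this event.

By induction, $y^i=o+w$ with $o\in\operatorname{span}\{o^j:j<i\}\subseteq E$ and $w\in\operatorname{span}\{w^j:j\le i\}$. Cauchy–Schwarz gives $\|\Pi_Ew\|\le\tau\|w\|$. Also,

$$(1-\tau^2)\|w\|^2\le\|\Pi_{E^\perp}w\|^2=\|\Pi_{E^\perp}y^i\|^2\le R^2 .$$

Therefore $\|\Pi_Ey^i-o\|=\|\Pi_Ew\|\le2\tau R\le\delta$. □

## B Proofs for Section 3

In both lower bounds we bound the regret averaged over the random instance. Some fixed realization then satisfies the same bound.

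### B.1 Proof of Theorem 1

Use (3.1) with $E=\operatorname{span}\{e_{j,i}\}$ and

$$m=\Big\lfloor\frac{\sqrt{VW}}{6R}\Big\rfloor\ge1,\qquad n=\Big\lceil\frac{8R^2m}W\Big\rceil\le\frac{9R^2m}W,\qquad\delta=\frac1{24RT}.$$

Then $m\le n$ and $3mn\le V\le T$. Lemma 1 applies in some dimension $d\lesssim KR^5T^5$.

**Assumptions.** With $q_j=\langle u_j,y\rangle$, the two summands are

$$h_t(p)=\tfrac12\|p\|^2-\langle Pa_t,p\rangle,\qquad r_t(q)=\sum_j\Big[\tfrac{\omega_{t,j}}2q_j^2+(1-\omega_{t,j})\bar\chi(q_j)\Big]-\langle Qa_t,q\rangle .$$

So Assumption 1 holds with $\lambda=L=1$. Since $\sum_ta_t=\sqrt n\sum_ju_j$ and $\sum_t\omega_{t,j}=2n$,

$$\sum_t\phi_t(y)=\tfrac T2\|Py\|^2+\sum_j\big[nq_j^2+(T-2n)\bar\chi(q_j)-\sqrt n\,q_j\big].\tag{B.1}$$

The minimizer has $Py=0$ and $0\le q_j\le1/(2\sqrt n)$, so its norm is at most one. As $\|\nabla\phi_t(y)\|\le\|y\|+1$, Assumption 2 holds.

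**Variations.** In each block, one weight changes $2n$ times by $1/n$, and $Qa_t$ changes twice by a vector of norm $n^{-1/2}$. Hence

$$W_T\le m\Big(2\cdot2n\cdot\frac{R^2}{n^2}+2\cdot\frac2n\Big)\le\frac{8R^2m}n\le W .$$

Moreover $V_T\le W_T+\sum_t\|a_t-a_{t-1}\|^2\le1+2mn\le V$.

**Regret Analysis.** Assume (2.3), and let $E_t=\operatorname{span}\{a_1,\dots,a_t\}$. We show by induction over queries that every observation of round $t$ lies in $E_t$. The observation at $y$ is

$$-a_t-\sum_j(1-\omega_{t,j})\chi'(\langle u_j,y\rangle)u_j,$$

and $\Pi_Ey$ is within $\delta$ of $E_t$ by the induction hypothesis. There are three cases for each $j$.

- If phase 2 of block $j$ has not begun, then $u_j\perp E_t$, so $\chi'(\langle u_j,y\rangle)=0$.
- If round $t$ belongs to that phase, then $\omega_{t,j}=1$.
- If that phase is over, then $u_j\in E_t$.

This proves the claim. In particular, $\Pi_Ey_t$ is within $\delta$ of $E_{t-1}$. Since $a_t\perp E_{t-1}$, we get $\langle a_t,y_t\rangle\le\delta$.

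We always have $\phi_t(y)\ge-\langle a_t,y\rangle\ge-R$ on $\mathcal X$. The learner's expected total loss is therefore at least $-T\delta-\delta TR\ge-1/12$. At $Py=0$ and $q_j=1/(2\sqrt n)$, (B.1) is at most $-m/4+mT\delta$. Thus

$$\mathbb E[\mathrm{Reg}_T]\ge\frac m4-\frac m{48}-\frac1{12}\ge\frac m8\ge\frac{\sqrt{VW}}{96R}.\qquad\square$$

### B.2 Proof of Theorem 2

Replacing $f(x)$ by $\lambda(D/2)^2f(2x/D)$ reduces the theorem to the case $\lambda=1$, $D=2$. Use (3.2) with

$$\sigma=G/2,\qquad n=\lfloor V/G^2\rfloor,\qquad l=\lfloor(n/\sigma^2)^{1/3}\rfloor,\qquad\delta=l^{-3},$$

and $E=\mathcal S^\perp\oplus\operatorname{span}\{e_1,\dots,e_n\}$. Then $n\le T$ and $\sigma^2l^3\le n\le8\sigma^2l^3$. Throughout, $V$ is large, and hence so is $l$. Conditionally on the signs, Lemma 1 applies in some dimension $d=\mathcal O(T^5)$.

**The Chain.** The identity $\|q\|^2=\sum_j\ell_j(q)^2+\frac14\sum_j(q_{j+1}-q_j)^2$ gives $r=r_0+H$, where

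$$r_0(q)=\frac18\sum_{j=0}^k(q_{j+1}-q_j)^2-\frac b4q_1,\qquad H(q)=\sum_{j=0}^k\bar\chi(\ell_j(q)).$$

Both $r$ and $\frac12\|\cdot\|^2-r$ are convex, so $r$ is $1$-smooth. The function $H$ is nonnegative, vanishes at $0$, and is $\delta\sqrt k$-Lipschitz.

The quadratic $r_0$ is minimized at $q^0_j=b(1-j/(2l))$, with $\|q^0\|^2\le2/3$ and value $-b^2/8+b^2/(16l)$. Its least curvature is $\sin^2(\pi/(4l))\ge(2l)^{-2}$. The minimizer $q^\star$ of $r$ thus satisfies $\|q^\star-q^0\|\le4l^2\delta\sqrt k=o(1)$, so $\|q^\star\|\le1$.

The $\mathcal S$-component of the hindsight minimizer is $-T^{-1}\sum_t\xi_t$, whose norm is at most $\sigma/\sqrt n\le\min\{1,\sigma\}$. Assumptions 1 and 2 follow. Also $W_T=0$ and $V_T\le2\sigma^2n\le V$.

Completing the square in $q_1$ and applying Cauchy–Schwarz to the first $l$ squares gives

$$r(q)\ge r_0(q)\ge\frac18\Big[(q_1-b)^2+\sum_{j=1}^{l-1}(q_{j+1}-q_j)^2\Big]-\frac{b^2}8\ge\frac{(q_l-b)^2}{8l}-\frac{b^2}8 .$$

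Since $r(q^\star)\le r_0(q^0)+\delta\sqrt k$, we obtain

$$|q_l|\le\frac b{10}\quad\Longrightarrow\quad r(q)-r(q^\star)\ge\frac{0.31}{8l^2}-\delta\sqrt k\ge\frac1{32l^2}.\tag{B.2}$$

**Regret Decomposition.** The point $y_t$ is independent of $\epsilon_t$, so $\mathbb E\langle\xi_t,y_t\rangle=0$. Compare with the point $q^\star\in\mathcal S^\perp$, and drop the nonnegative terms with $t>n$. This gives

$$\mathbb E[\mathrm{Reg}_T]\ge\mathbb E[Y],\qquad Y\triangleq\sum_{t=1}^n\Big[\tfrac12\|Py_t\|^2+r(Qy_t)-r(q^\star)\Big]\ge0 .$$

We show that $Y\ge\sigma^2l/32$ whenever (2.3) holds.

**Potential Analysis.** The observation of round $t$ is $\xi_t+\zeta_t$, where $\zeta_t=\nabla r(Qy_t)-Qy_t\in\mathcal S^\perp$. Project (2.3) onto $\mathcal S$ and $\mathcal S^\perp$. For each $t\le n$, we get coefficients $c_t=(c_{t,i})_{i<t}$ with

$$\sigma\|c_t\|\le\|Py_t\|+\delta,\qquad\|Qy_t-\tilde q_t\|\le\delta,\qquad\text{where }\tilde q_t=\sum_{i<t}c_{t,i}\zeta_i .\tag{B.3}$$

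The dead zone gives $|\chi'(\ell_j(Qy_t))|\le|\ell_j(\tilde q_t)|$. Hence, coordinate by coordinate,

$$|\zeta_{t,j}|\le\tfrac b4\mathbf 1\{j=1\}+\tfrac14\big(|\tilde q_{t,j-1}|+2|\tilde q_{t,j}|+|\tilde q_{t,j+1}|\big).$$

Let $\|q\|_*^2=\sum_j4^jq_j^2$. The two coordinate shifts have operator norms at most $2$ and $1/2$ in this norm. So $\|\zeta_t\|_*\le\frac b2+\frac98\|\tilde q_t\|_*$, and therefore $\|\zeta_t\|_*^2\le1+3\|\tilde q_t\|_*^2$.

Put $\Phi_t=\sum_{i\le t}\|\zeta_i\|_*^2$ and $C=\sum_{t\le n}\|c_t\|^2$. By Cauchy–Schwarz, $\|\tilde q_t\|_*^2\le\|c_t\|^2\Phi_{t-1}$. It follows that

$$\Phi_t\le1+(1+3\|c_t\|^2)\Phi_{t-1}.$$

Unrolling from $\Phi_0=0$ gives $\Phi_t\le ne^{3C}$. Thus, for all $t\le n$,

$$4^l\,\tilde q_{t,l}^{\,2}\le Cne^{3C}\le ne^{4C}.$$

**Regret Analysis.** Suppose first that $C\le l/4$. Then $|(Qy_t)_l|\le\delta+\sqrt n\,(e/4)^{l/2}\le b/10$ for every $t\le n$. By (B.2), $Y\ge n/(32l^2)\ge\sigma^2l/32$.

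Suppose instead that $C>l/4$. Then (B.3) gives

$$Y\ge\frac12\sum_{t\le n}\|Py_t\|^2\ge\frac{\sigma^2C}4-\frac{n\delta^2}2\ge\frac{\sigma^2l}{16}-\frac{4\sigma^2}{l^3}\ge\frac{\sigma^2l}{32}.$$

The event (2.3) has probability at least $1/2$, so $\mathbb E[Y]\ge\sigma^2l/64\gtrsim(G^2V)^{1/3}$. □

### B.3 Analysis of Algorithm 1

Since $W_T=0$, the $r_t$ agree on $Q\mathcal X$ up to additive constants. We replace them all by $r=r_1$. This affects neither the gradients nor the regret of a run inside $\mathcal X$, and we will show that the run stays inside. Note that $Qx^\star$ minimizes $r$.

Define

$$B_t=\mathcal D_{h_t}(Px^\star,Px_t),\qquad\Delta_t=r(Qx_t)-r(Qx^\star),\qquad Z_t=\tfrac14(B_t+\Delta_t)\ge0,$$

$$\nu_t=\|\nabla f_t(x^\star)-\nabla f_{t-1}(x^\star)\|^2\le4G^2,\qquad M=\max\{\tfrac32D^2,\ 176G^2/\lambda^2\}.$$

We set $f_0=0$, $B_0=0$ and $\eta_0=\eta_1$, and we repeat the last step size once after the final round. Note that $\sum_{t\ge2}\nu_t\le V_T$.

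**Lemma 2.** *Under the conditions of Theorem 3, any run with admissible step sizes has $\|x_t\|\le R_0$. For every interval $I$ of rounds starting at $t_0$,*

$$\sum_{t\in I}\big(f_t(x_t)-f_t(x^\star)+Z_t\big)\le\frac M{\eta_{t_0}}+12G^2\sum_{t\in I}\eta_tv_t+38LD^2\sum_{t\in I}s_t^{-2}.\tag{B.4}$$

*Moreover, for $t\ge2$,*

$$G^2v_t\le3\nu_t+24L(Z_t+Z_{t-1}).\tag{B.5}$$

*Proof.* **Change of Variables.** Let $\varepsilon_t=\mu\eta_t\le1/2112$. Then $s_t^2\le2s_{t-1}^2$ and $\theta_t\le\varepsilon_t$. Define

$$w_t=y_t-\frac{z_t-y_t}{s_{t-1}-1},\qquad\beta_t=\theta_t(s_{t-1}-1),\qquad1-\gamma_t=(1-\theta_t)\frac{s_{t-1}-1}{s_t-1},\qquad\rho_t=\beta_t+\gamma_t .$$

The updates give $z_{t+1}-y_{t+1}=(1-\theta_t)(z_t-y_t)-(s_t-1)\eta_tg_t$. Consequently,

$$\hat y_t=y_t+\beta_t(y_t-w_t),\qquad w_{t+1}=w_t+\rho_t(y_t-w_t).\tag{B.6}$$

We have $0\le\beta_t\le2\varepsilon_t$ and $\theta_t\le\gamma_t\le2\varepsilon_t$. Hence $\varepsilon_t\le\theta_ts_{t-1}\le\rho_t\le4\varepsilon_t$.

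The point $y_t$ is a convex combination of $w_t$ and $z_t$, and $w_1=z_1$. By induction, $w_t$, $y_t$ and $\hat y_t$ lie in the convex hull of $z_1,\dots,z_t$.

**Convex Summand.** In this step, every vector is projected onto $\mathcal S^\perp$. Let $\Delta'_t=r(y_t)-r(x^\star)$, and let $\ell$ be the linearization of $r$ at $x_t$. Since $x_t-y_{t+1}=\eta_t(g_t-g_{t-1})$, smoothness gives

$$r(y_{t+1})\le\ell(\hat y_t)-\eta_t\|g_t\|^2+L\eta_t^2(\|g_t\|^2+\|g_{t-1}\|^2).$$

Convexity gives $\ell(\hat y_t)-r(x^\star)\le(1-\theta_t)\Delta'_t+\theta_t\langle g_t,z_t-x^\star\rangle$. Combine the two and multiply by $s_t^2$. Use $s_t^2(1-\theta_t)\le s_{t-1}^2$ and

$$s_t^2\theta_t\langle g_t,z_t-x^\star\rangle=\mu\big(\|z_t-x^\star\|^2-\|z_{t+1}-x^\star\|^2+s_t^2\eta_t^2\|g_t\|^2\big).$$

Because $(L+\mu)\eta_t\le3/4$ and $Ls_t^2\eta_t^2\le s_{t-1}^2\eta_{t-1}/4$, the energy

$$\mathcal E_t=s_{t-1}^2\big(\Delta'_t+\tfrac14\eta_{t-1}\|g_{t-1}\|^2\big)+\mu\|z_t-x^\star\|^2$$

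is nonincreasing. It starts at $\mathcal E_1\le3LD^2$. By convexity again,

$$\Delta_t\le\Delta'_{t+1}+\eta_t\big(\tfrac32\|g_t\|^2+\tfrac12\|g_{t-1}\|^2\big)\le\frac{6\mathcal E_1}{s_t^2}+\frac{2\mathcal E_1}{s_{t-1}^2}\le\frac{30LD^2}{s_t^2}.\tag{B.7}$$

The convex hull property and $\eta_{t-1}\|g_{t-1}\|^2\le\mathcal E_1$ also give

$$\|Q(x_t-x^\star)\|\le\sqrt{\mathcal E_1/\mu}+D/4\le12\sqrt\kappa D.\tag{B.8}$$

**Strongly Convex Summand.** In this step, every vector is projected onto $\mathcal S$, and points are measured from $x^\star$. Put

$$S_t=\|y_t\|^2+2\|w_t\|^2,\qquad U_t=\|\hat y_t\|^2+2\|w_{t+1}\|^2 .$$

Expanding (B.6) gives

$$U_t=S_t+(\beta_t+2\rho_t)(\|y_t\|^2-\|w_t\|^2)+\big[\beta_t(1+\beta_t)-2\rho_t(1-\rho_t)\big]\|y_t-w_t\|^2 .$$

The bracket is nonpositive because $\beta_t\le\rho_t\le1/3$. Since $2\varepsilon_t\le\beta_t+2\rho_t\le10\varepsilon_t$, we get

$$U_t\le(1-\varepsilon_t)S_t+11\varepsilon_t\|y_t\|^2\le2S_t .$$

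Admissibility and $11\mu=\lambda/4$ now yield

$$\frac{U_{t+1}}{2\eta_{t+1}}\le\frac{S_{t+1}}{2\eta_t}-\frac\mu8U_{t+1}+\frac\lambda8\|y_{t+1}\|^2.\tag{B.9}$$

Write $H_t$ for the round-$t$ regret on $h_t$ against $x^\star$, so that $\langle g_t,x_t\rangle=H_t+B_t$. The update of $y_{t+1}$ gives

$$S_{t+1}-U_t=-2\eta_t(H_t+B_t)+\eta_t^2\big(\|g_t-g_{t-1}\|^2-\|g_{t-1}\|^2\big).$$

Strong convexity gives $B_t\ge\frac\lambda2\|x_t\|^2$, and so $\frac\lambda8\|y_{t+1}\|^2\le\frac12B_t+\frac{\eta_t}2\|g_t-g_{t-1}\|^2$. Substituting both relations into (B.9),

$$H_t+\tfrac12B_t+\tfrac\mu8U_{t+1}\le\frac{U_t}{2\eta_t}-\frac{U_{t+1}}{2\eta_{t+1}}+\eta_t\|g_t-g_{t-1}\|^2 .$$

Following Yan et al. [2024], insert the gradients at $x^\star$ and apply (2.1):

$$\|P(g_t-g_{t-1})\|^2\le3\nu_t+6L(B_t+B_{t-1}).\tag{B.10}$$

The left side of (B.10) is also at most $12G^2v_t+6L(B_t+B_{t-1})$. This is immediate if $v_t<1$, and follows from $\nu_t\le4G^2$ if $v_t=1$. Let $\Psi_t=U_t/(2\eta_t)+B_{t-1}/8$. Since $6L\eta_t\le1/8$,

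$$H_t+\tfrac14B_t+\tfrac\mu8U_{t+1}\le\Psi_t-\Psi_{t+1}+12G^2\eta_tv_t.\tag{B.11}$$

Strong convexity gives $H_t\ge-G^2/(2\lambda)$, so (B.11) implies

$$\Psi_{t+1}-\Psi_t\le\frac{G^2}\lambda-\frac\mu4\eta_{t+1}\Psi_{t+1}.$$

Thus either $\eta_{t+1}\Psi_{t+1}\le176G^2/\lambda^2$ or $\eta_{t+1}\Psi_{t+1}\le\eta_t\Psi_t$. As $\eta_1\Psi_1\le\frac32D^2$, we have $\eta_t\Psi_t\le M$ for all $t$. In particular,

$$\|P(x_t-x^\star)\|\le\sqrt{2M}+\eta_t\big(G+\sqrt{2LB_{t-1}}\big)\le2\sqrt M.\tag{B.12}$$

**Combining the Summands.** By (B.8) and (B.12), $\|x_t\|\le D+12\sqrt\kappa D+2\sqrt M\le R_0$. Summing (B.11) and $\frac54$ times (B.7) over $I$ gives (B.4). Finally, (2.1) gives $\|Qg_t\|^2\le2L\Delta_t$, which together with (B.10) proves (B.5). □

### B.4 Proof of Theorem 3

The function $\varphi$ is nondecreasing and $1$-Lipschitz, and $v_t\le1$. So the steps (3.3) are admissible. Put

$$N=\sum_tv_t,\qquad Z=\sum_tZ_t,\qquad A=\kappa\Big(LD^2+\frac{G^2}\lambda\Big),\qquad\Lambda=\frac{G^2}{\lambda c}=LD^2c^2\le A .$$

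Since $1/\eta_t\ge\frac\mu2\big(1+\varphi(\sum_{i\le t}v_i)\big)$,

$$\sum_t\eta_tv_t\le\frac2\mu\int_0^N\frac{du}{1+\varphi(u)}\le\frac2\mu\Big(\log(1+N)+\frac{3N^{1/3}}c\Big).\tag{B.13}$$

For $i\le t$, we have $1/(\mu\eta_i)\le\Gamma+c\min\{t,N\}^{2/3}$, where $\Gamma=2112\kappa$. Hence

$$s_t^{-1}\le\min\Big\{1,\frac\Gamma t\Big\}+\frac{c\min\{t,N\}^{2/3}}t,\qquad\text{and so}\qquad\sum_ts_t^{-2}\lesssim\kappa+c^2N^{1/3}.$$

Now (B.4) and (B.5) give

$$\mathrm{Reg}_T+Z\lesssim A+\frac{G^2}\lambda\log(1+N)+\Lambda N^{1/3},\qquad N\le1+\frac{3V_T}{G^2}+\frac{48LZ}{G^2}.$$

Both $\log(1+u)$ and $u^{1/3}$ are subadditive, and $\log(1+u)\le\sqrt u$. The terms involving $Z$ on the right are therefore $\lesssim\sqrt{AZ}+(A^2Z)^{1/3}$. By Young's inequality, they total at most $Z$ plus an absolute multiple of $A$. Cancel $Z$, and use $\Lambda(V_T/G^2)^{1/3}=(\kappa G^2D^2V_T/\lambda)^{1/3}$. □

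### B.5 Proof of Theorem 4

The auxiliary run before an epoch, followed by the played run within it, is a single run with admissible steps. So Lemma 2 applies to each epoch, and also to the auxiliary run itself.

Let there be $J$ epochs. Let $m_j$ be the length of epoch $j$, $N_j$ the sum of its $v_t$, and $\bar s_j$ the value $s_{t-1}$ copied at its start. Put $N=\sum_jN_j$, and let $Z$ be the sum of $Z_t$ over the played points.

The first inequality of (B.13) applies within each epoch, with $\varphi(u)=u$. The sum of $s_t^{-2}$ in an epoch is at most $\Gamma+1$. Thus (B.4) gives

$$\mathrm{Reg}_T+Z\le C_1\sum_{j=1}^J\big(1+\log(1+N_j)\big),\tag{B.14}$$

where $C_1,C_2,\dots$ depend only on $\lambda,L,G,D$.

Fix $j<J$. The stopping rule gives $m_j/\bar s_j^2\ge\Gamma$. Since $\bar s_{j+1}=\bar s_j+m_j/\Gamma$,

$$\bar s_{j+1}\ge\bar s_j^2,\qquad N_j\le m_j\le\Gamma\bar s_{j+1}.$$

Within the epoch, $s_t^{-2}\le(\Gamma+N_j)(s_{t-1}^{-1}-s_t^{-1})$. Summing gives $\Gamma\le(\Gamma+N_j)/\bar s_j$, and therefore $\bar s_j\le1+N$.

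Since $\bar s_1=2$, these facts imply

$$J\le2+\log_2(1+N),\qquad\sum_{j\le J-2}\log\bar s_{j+1}\le2\log(1+N).$$

In (B.14), use $N_j\le\Gamma\bar s_{j+1}$ for $j\le J-2$, and $N_j\le N$ for the last two epochs. This gives $\mathrm{Reg}_T+Z\le C_2\log(2+N)$.

Finally, use $v_t\le1$ in the first round of each epoch and (B.5) in the other rounds. We get $N\le J+(3V_T+48LZ)/G^2$. With the bound on $J$, this yields $N\le C_3(1+V_T+Z)$. Hence

$$\mathrm{Reg}_T\le C_4\log(2+V_T)+C_4\log(1+Z)-Z\le C\log(2+V_T).\qquad\square$$

## C Proofs for Section 4

### C.1 Proof of Corollary 1

Use (3.1) with phases 1 and 3 removed, $m=n=\lfloor\sqrt T\rfloor$, and $\delta=1/(24RT^2)$. Now $\sum_t\omega_{t,j}=n$. The hindsight minimizer has $Py=0$ and $0\le q_j\le n^{-1/2}$, so Assumptions 1 and 2 hold as before.

The induction in Appendix B.1 is unchanged, so the learner's expected loss is at least $-1/12$. The point $\bar y=n^{-1/2}\sum_ju_j$ has total loss at most $-m/2+mT\delta$. The expected regret is thus at least $m/4$.

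Add the constant $1/(2n)$ to $r_t$ for $t\le n^2$, which changes neither the regret nor the learner's information. In block $j$,

$$r_t(q)=\tfrac12(q_j-n^{-1/2})^2+\sum_{i\ne j}\bar\chi(q_i),$$

and after the last block $r_t(q)=\sum_i\bar\chi(q_i)$. These functions are nonnegative, and $\sum_tr_t(Qx^\star)\le\sum_tr_t(\bar y)\le mT\delta\le1$. □

### C.2 Proof of Corollary 2

Use (3.2) with $\sigma=1$, $n=T$, and $l,\delta$ as in Appendix B.2. Let $\xi_t=\epsilon_te_{I_t}$, where $e_1,\dots,e_{T^2}\in\mathcal S$ are orthonormal and the $I_t$ are independent and uniform on $[T^2]$.

For each fixed $O$, the losses are i.i.d. Every realization satisfies both assumptions, since $\|T^{-1}\sum_t\xi_t\|\le1$. The sum $\sum_t(F(x_t)-\min F)$ is exactly the nonnegative quantity $Y$ of Appendix B.2.

The indices are distinct with probability at least $1/2$. Conditionally on any distinct indices, that proof gives $\mathbb E[Y]\ge l/64$. Therefore $\mathbb E[Y]\ge\lfloor T^{1/3}\rfloor/128$ on average over $O$, and so also for some fixed $O$. □
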